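# A dichotomy for state betting games: complete sets of monotones or ∀ℝ-hard comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler ranks one measurement above another if it is worth at least as much in every state betting game, with arbitrary ensembles and odds. For every concave, strictly increasing utility function of wealth, we determine whether this ranking is the postprocessing order. The answer depends only on whether the gambler's demand curve is quasisymmetric at scales up to one. If it is not, the betting values form a complete set of monotones in every finite-dimensional general probabilistic theory (GPT), and classical measurements can be compared in polynomial time. If it is, the values are incomplete in every such GPT with more than one state, some entangled and some incompatible quantum measurements give no advantage, and comparing classical measurements is hard for the universal theory of the reals, ∀ℝ. Every risk-averse isoelastic gambler is of the second kind. This answers in the negative a question of Ducuara, Haapasalo and Takakura on monotones built from multivariate Rényi divergences. The logarithmic gambler gives two results in classical information theory: deciding whether one channel is less noisy than another is ∀ℝ-complete, and deciding whether a wiretap channel has positive secrecy capacity is ∃ℝ-complete.

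## I. Introduction

Blackwell's theorem says that one experiment can simulate another exactly when it is at least as useful in every decision problem [1]. In the resource theory of informative measurements, a much smaller class of problems suffices. The success probabilities of state discrimination form a *complete set of monotones* for postprocessing, both in quantum theory and in general probabilistic theories (GPTs) [2–4]. State discrimination is the task of a risk-neutral gambler, who stakes everything on one outcome.

Risk aversion enters through Kelly's horse betting [5]. Its extension to isoelastic utility functions leads to Rényi quantities [6], and it was carried over to quantum states in [7]. Ducuara, Haapasalo and Takakura [8] introduced betting with several lotteries in GPTs and obtained a family of resource monotones for each vector $\underline\alpha$ of Rényi orders. They asked whether this family is complete for a fixed $\underline\alpha$. Behind this lies a broader question: *which rational agents can certify, through their own preferences alone, that one resource is convertible into another?*

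Two cases are classical. The risk-neutral gambler can. The logarithmic gambler ranks channels by the *less noisy* order of Körner and Marton, which is strictly weaker than degradation [9]. That order has concavity and $\chi^2$ characterisations [10, 11], and it decides whether secret communication over a wiretap channel is possible [12]. We know of no published determination of its complexity. Rényi analogues of the related more capable order are studied in [13]. In economics, [14] ranks information by a criterion involving all ruin-averse investors, and [15] relates the value of weak signals to the local shape of the set of available payoffs.

In this work we answer the question for every concave, strictly increasing utility function of wealth. There are exactly two kinds of gambler, and one regularity condition on demand separates them. The same condition decides whether every resource gives an advantage, and whether comparing classical measurements is a linear program or a ∀ℝ-hard problem.

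### A. Organisation and summary of results

In Sec. II we define the order induced by a gambler and relate it to the monotones of [8]. In Sec. III we divide gamblers into *gradual* and *abrupt* ones.

In Sec. IV we show that the games of an abrupt gambler approximate all state discrimination tasks, so that their values are complete (Result 1). This uses odds that need not be fair.

In Sec. V we show that a gradual gambler's values are incomplete in every GPT with more than one state (Result 2 and Corollary 1). They also miss some entanglement (Corollary 2) and some incompatibility (Result 3).

In Sec. VI we prove that the order of every gradual gambler is ∀ℝ-hard (Result 4), and we deduce the complexity of the less noisy order (Corollary 3). Sec. VII concludes. The proofs of the four results are in the appendices.

## II. State betting games

### A. Some remarks on notation

A GPT has a compact convex state space $\Omega$ that spans a finite-dimensional real vector space. The unit effect $\mathbf 1$ equals one on $\Omega$. A measurement $\mathsf M=\{m_a\}$ is a finite family of linear functionals that are non-negative on $\Omega$ and sum to $\mathbf 1$. We call a GPT *nontrivial* if it has more than one state. A *classical* measurement is a measurement on a probability simplex, that is, a channel.

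We write $\mathsf M\succeq\mathsf N$ if $\mathsf N=\{n_b\}$ is a postprocessing of $\mathsf M$, so that $n_b=\sum_a t(b|a)m_a$ for a stochastic matrix $t$. For a finite ensemble $\Lambda=\{p_x,\omega_x\}$, the success probability of state discrimination is
$$p_{\rm succ}(\mathsf M,\Lambda)=\sum_a\max_x p_x\langle m_a,\omega_x\rangle .$$

### B. The order induced by a gambler

Throughout, a *utility function* is a concave, strictly increasing function $u:(0,\infty)\to\mathbb R$. We write $u'$ for its right derivative and $u(0)$ for its limit at zero.

A *game* $\mathcal G$ consists of a finite ensemble and odds $o_x>0$. As in [8], the odds need not be fair. The gambler measures the state, divides one unit of wealth into bets $b_x$, and receives $b_xo_x$ if the state was $\omega_x$. The optimal expected utility is
$$U(\mathsf M,\mathcal G)=\sum_a V\big((p_x\langle m_a,\omega_x\rangle)_x\big),\qquad V(v)=\sup_{b}\sum_x v_x\,u(b_xo_x),\tag{1}$$
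where $b$ runs over positive probability vectors. The certainty equivalent is an increasing function of $U$. Since $V$ is convex and positively homogeneous, postprocessing cannot increase $U$.

**Definition 1** (*The order of a gambler*). We write $\mathsf M\succeq_u\mathsf N$ if $U(\mathsf M,\mathcal G)\ge U(\mathsf N,\mathcal G)$ for every game $\mathcal G$. The betting values of $u$ are *complete* in a GPT if $\mathsf M\succeq_u\mathsf N$ implies $\mathsf M\succeq\mathsf N$ in that GPT.

### C. Isoelastic gamblers and multiple lotteries

For $u_R(w)=w^{1-R}/(1-R)$ with $R>0$ and $R\ne1$, optimising the bets gives [6, 7]
$$U(\mathsf M,\mathcal G)=\frac1{1-R}\sum_a\big\|(o_x^{1-R}p_x\langle m_a,\omega_x\rangle)_x\big\|_{1/R}.\tag{2}$$

The multi-lottery monotones $\mathcal D_{\underline\alpha,\alpha_0}$ of [8, Result 4] have $\alpha_0=\max_k\alpha_k$. Put $R=1/\alpha_0$. Up to a term independent of $\mathsf M$, they equal
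$$\frac1{1-R}\log\sum_a\big\|(c_xp_x\langle m_a,\omega_x\rangle)_x\big\|_{1/R},\qquad c_x=\prod_{k\ge1}\big(o^{(k)}_x\big)^{-\alpha_k/\alpha_0}.$$
In both formulas the positive weights can be absorbed into the prior, up to a common factor. Hence the monotones with fixed $\underline\alpha$ induce exactly the order $\succeq_{u_R}$.

For the limiting case $u_1=\log$, the value $U$ is the mutual information between $x$ and $a$, plus a term independent of $\mathsf M$. So $\succeq_{\log}$ is the less noisy order. By Jensen's inequality, it holds exactly when the outcome entropy of $\mathsf M$ minus that of $\mathsf N$ is concave on $\Omega$ [10]. Equivalently, omitting zero effects,
$$\sum_a\frac{\langle m_a,y\rangle^2}{\langle m_a,\omega\rangle}\ \ge\ \sum_b\frac{\langle n_b,y\rangle^2}{\langle n_b,\omega\rangle}\tag{3}$$
for all $\omega$ in the relative interior of $\Omega$ and all $y$ with $\langle\mathbf 1,y\rangle=0$.

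## III. Gradual and abrupt gamblers

An optimal bet makes probability times odds times marginal utility equal across the outcomes that it backs. The gambler's response to evidence is therefore described by the *demand curve*
$$W(s)=\inf\{w>0:\ u'(w)\le e^{-s}\}\in[0,\infty],\qquad s\in\mathbb R .$$
It is nondecreasing, tends to $0$ as $s\to-\infty$, and tends to $\infty$ as $s\to\infty$. Moreover,
$$u'>e^{-s}\ \text{ on }(0,W(s)),\qquad u'\le e^{-s}\ \text{ on }(W(s),\infty).\tag{4}$$
Multiplying $u$ by a positive constant translates the argument of $W$.

**Definition 2** (*Gradual and abrupt gamblers*). A utility function is *gradual*, with constant $C$, if $W$ is finite and, for all $s\in\mathbb R$ and $0<h\le1$, each of the two increments
$$W(s+h)-W(s),\qquad W(s)-W(s-h)$$
is at most $C$ times the other. If there is no such $C$, it is *abrupt*.

This is the quasisymmetry condition of Beurling and Ahlfors [16], restricted to scales up to one. It says that two consecutive, equal changes in the log-likelihood of an outcome change the wealth placed on it by comparable amounts.

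**Proposition 1** (*Examples*).

(i) If $u$ is gradual, then $W$ is an increasing homeomorphism of $\mathbb R$ onto $(0,\infty)$, and $u'(W(s))=e^{-s}$. Hence $u$ is abrupt if it has a kink or a linear piece, if $u'(0^+)<\infty$, or if $u'(\infty)>0$.

(ii) If $u$ is twice continuously differentiable and its relative risk aversion $R(w)=-wu''(w)/u'(w)$ stays in an interval $[R_-,R_+]\subset(0,\infty)$, then $u$ is gradual.

*Proof.* (i) If $W$ were constant on an interval, Definition 2 would make it constant everywhere. A jump at $s_0$ would violate Definition 2 at $s=s_0-h/2$ as $h\to0$. The formula for $u'$ now follows from (4).

(ii) Here $W$ is finite and positive, with $W'=W/R(W)$. So $W'$ varies by a factor of at most $e^{2/R_-}R_+/R_-$ on any interval of length two. ∎

Every isoelastic utility with $R>0$ is thus gradual, while $1-e^{-w}$ and $\log(1+w)$ are abrupt. The list in (i) is not exhaustive: the smooth demand curve $W(s)=\exp(s+s^3)$ also describes an abrupt gambler.

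## IV. Abrupt gamblers and complete sets of monotones

Call a nonempty set $\mathcal F$ of measurements a *free set* if it is closed under postprocessing and, for each outcome set, its members with those outcomes form a closed convex set.

**Result 1** (*Abrupt gamblers reproduce state discrimination*). Let $u$ be abrupt, and fix a GPT. For every ensemble $\Lambda$ and every $\varepsilon>0$, there are a game $\mathcal G$ with constant odds and numbers $c>0$ and $c'$ such that
$$\big|c\,U(\mathsf M,\mathcal G)+c'-p_{\rm succ}(\mathsf M,\Lambda)\big|\le\varepsilon\quad\text{for all }\mathsf M .$$
Consequently, for every free set $\mathcal F$ and every $\mathsf N\notin\mathcal F$, some game satisfies
$$U(\mathsf N,\mathcal G)>\sup_{\mathsf M\in\mathcal F}U(\mathsf M,\mathcal G).$$
In particular, the betting values of $u$ are complete in every GPT.

The proof is in Appendix B 1. Abruptness provides a level of wealth at which the gambler readily adjusts in one direction and resists adjusting in the other. We choose odds that insure this level on every outcome and leave a surplus or a deficit. It is then almost optimal to place the whole surplus on the most likely outcome, or the whole deficit on the least likely one.

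## V. Gradual gamblers and resources without value

For a measurement $\mathsf N$, let $\mathsf N_\varepsilon=\{\varepsilon n_b\}_b\cup\{(1-\varepsilon)\mathbf 1\}$. This device performs $\mathsf N$ with probability $\varepsilon$ and otherwise reports failure.

**Result 2** (*Frequent weak evidence beats rare strong evidence*). Let $u$ be gradual. Suppose that every effect of $\mathsf N$ is strictly positive on $\Omega$ and lies in the linear span of the effects of $\mathsf M$. Then $\mathsf M\succeq_u\mathsf N_\varepsilon$ for some $\varepsilon>0$ that depends only on $\mathsf M$, $\mathsf N$ and the constant of $u$.

The proof is in Appendix B 2. The point is that one $\varepsilon$ works for all priors, all odds and any number of states.

**Corollary 1** (*Characterisation of completeness*). In any nontrivial GPT, the betting values of $u$ are complete if and only if $u$ is abrupt. In particular, the monotones $\mathcal D_{\underline\alpha,\alpha_0}$ of [8] are incomplete in every nontrivial GPT, for every fixed admissible real vector $\underline\alpha$.

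*Proof.* Let $u$ be gradual, and choose a functional $z$ whose range on $\Omega$ is $[-1,1]$. Apply Result 2 to
$$\mathsf M=\{\tfrac12(\mathbf 1\pm z/4)\},\qquad \mathsf N=\{\tfrac12(\mathbf 1\pm z/2)\}.$$
Every effect of a postprocessing of $\mathsf M$ is a multiple of $\mathbf 1+tz$ with $|t|\le1/4$. So $\mathsf M\not\succeq\mathsf N_\varepsilon$. The converse is Result 1. The last claim follows from Sec. II C and Proposition 1. ∎

**Corollary 2** (*Entanglement without value*). For every gradual $u$, there is a two-qubit measurement with entangled effects that does not outperform a fixed product measurement in any game.

*Proof.* Let $\mathsf M$ be a product of two informationally complete qubit measurements. Let $n_b=\frac12P_b+\frac18I$, where the $P_b$ are the four Bell projections. These effects are positive definite, and their partial transposes have the eigenvalue $-1/8$. Apply Result 2. ∎

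Every incompatible set of measurements gives an advantage in a suitable discrimination task [17]. By Result 1, the same principle holds for an abrupt gambler: if one measurement is ranked above every member of a family, the family is jointly measurable. For gradual gamblers this fails already on a qubit. Consider the noisy spin measurements
$$\mathsf S_{\eta,\vec n}=\{\tfrac12(I\pm\eta\,\vec n\cdot\vec\sigma)\},\qquad|\vec n|=1 .$$
The family over all directions is jointly measurable if and only if $\eta\le1/2$ [18].

**Result 3** (*Incompatibility without value*). For every gradual $u$, there are $\eta>1/2$ and a qubit measurement $\mathsf M$ such that $\mathsf M\succeq_u\mathsf S_{\eta,\vec n}$ for all $\vec n$. For $u=\log$, such an $\mathsf M$ exists if and only if $\eta\le1/\sqrt3$.

The proof is in Appendix B 3. The necessity of $\eta\le1/\sqrt3$ is the Fisher information argument of Zhu [19].

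## VI. The complexity of comparing measurements

The class ∃ℝ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution [20]. Their complements form ∀ℝ. Since ∃ℝ contains NP, every ∀ℝ-hard problem is coNP-hard.

**Result 4** (*Complexity dichotomy*). Fix a utility function $u$. Consider the problem of deciding $\mathsf M\succeq_u\mathsf N$ for classical measurements given as rational stochastic matrices.

(i) If $u$ is abrupt, the problem is solvable in polynomial time.

(ii) If $u$ is gradual, the problem is ∀ℝ-hard, even for matrices with strictly positive entries.

(iii) If $u$ is gradual, it is also NP-hard to distinguish $\mathsf M\succeq_u\mathsf N$ from the case in which $U(\mathsf N,\mathcal G)-U(\mathsf M,\mathcal G)$ is at least a fixed inverse polynomial of the input size, for some game with two equally likely states and odds $(2,2)$.

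The proof is in Appendix B 4. For a gradual gambler, merging two outcomes costs nothing only when their effects are proportional on the states of the game. Such proportionality relations can express addition and multiplication, as in von Staudt's constructions in projective geometry. We arrange that $\mathsf N$ can win only on an ensemble that solves a given polynomial system. The proof needs no formula for $u$.

**Corollary 3** (*The less noisy order and secrecy capacity*). For channels with rational entries:

(i) deciding whether one channel is less noisy than another is ∀ℝ-complete;

(ii) deciding whether a wiretap channel has positive secrecy capacity is ∃ℝ-complete;

(iii) deciding $\succeq_{u_R}$ is ∀ℝ-complete for every fixed rational $R>0$.

*Proof.* Hardness in (i) and (iii) is Result 4. Membership in (i) follows from (3), with an auxiliary variable for each quotient.

The secrecy capacity is the maximum, over ensembles, of the receiver's mutual information minus the eavesdropper's [12]. It vanishes exactly when the eavesdropper's channel is less noisy than the receiver's. This gives (ii).

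For (iii) with $R\ne1$, put $\tau_x=o_x^{1-R}p_x\omega_x$. By (2), the comparison depends only on the vector $\sum_x(\langle m,\tau_x\rangle^{1/R})_m$, indexed by the effects of both measurements. By Carathéodory's theorem for cones, it suffices to use as many vectors $\tau_x$ as there are effects. Fixed rational powers can be expressed by polynomial equations and inequalities, so the problem is in ∀ℝ. ∎

## VII. Summary and outlook

We classified concave, strictly increasing utility functions of wealth by the order that they induce on measurements. An abrupt gambler recovers postprocessing and detects every resource defined by a free set. A gradual gambler recovers postprocessing in no nontrivial GPT, overlooks some entanglement and some incompatibility, and induces a ∀ℝ-hard order. The multi-lottery isoelastic gamblers of [8] belong to the second class.

Three questions remain open. First, our classification does not cover general utility functions of several commodities, for which separate budgets can create corners in the set of attainable payoffs. Second, Result 1 uses unfair odds, and we do not know the exact criterion when the odds must be fair and the initial wealth is fixed. Third, we determined the optimal visibility in Result 3 only for the logarithmic gambler.

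---

## Appendix A: Estimates for a gradual gambler

Let $u$ be gradual with constant $C$, and fix a game. States with $p_x=0$ may be deleted. We identify a functional $f$ with the vector $f_x=\langle f,\omega_x\rangle$, and we read inequalities between vectors coordinatewise. Put
$$\Phi(m)=V\big((p_xm_x)_x\big),\qquad E_m(f)=\Phi(m+f)+\Phi(m-f)-2\Phi(m)\ \ge 0 .$$

For $m>0$, let $r(m'|m)\ge0$ be $\Phi(m')$ minus the value at $m'$ of the bet that is optimal for $m$. The value of a fixed bet is linear in $m'$. Hence
$$E_m(f)=r(m+f|m)+r(m-f|m),\qquad U(\mathsf M,\mathcal G)-\Phi(\mathbf 1)=\sum_a r(m_a|\mathbf 1).\tag{A1}$$
We call the last quantity the *gain* of $\mathsf M$.

In this appendix, $\lesssim$ and $\asymp$ hide constants that depend only on $C$ and on the number $T$ below. They never depend on the game.

**Proposition 2** (*Uniform estimates*). Let $T\ge2$ and $Q=\log_3(1+2C)$. There is an even convex function $F\ge0$ that vanishes only at $0$, is nondecreasing in each $|f_x|$, and satisfies
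$$F(2f)\le2(1+C)F(f),\tag{A2}$$
with the following properties. Write $\bar F(f)=\min_{c\in\mathbb R}F(f-c\mathbf 1)$, and let $1/T\le m\le T$.

(a) $r(m|\mathbf 1)\asymp\bar F(m)$.

(b) If $|f|\le m/2$, there is a number $\kappa$ between $\min_xf_x/m_x$ and $\max_xf_x/m_x$ such that
$$F(f-\kappa m)\ \lesssim\ \theta\,\bar F(m)+\theta^{-Q}E_m(f)\qquad\text{for all }0<\theta\le1 .$$

*Proof.* **A formula for the regret.** By Proposition 1, for each $m>0$ there is a unique $\lambda(m)>0$ such that the wealths
$$w_x=W\big(\log(p_xo_xm_x/\lambda(m))\big)$$
satisfy $\sum_xw_x/o_x=1$. The function $\lambda$ is nondecreasing and positively homogeneous. Rescale $u$ so that $\lambda(\mathbf 1)=1$. Put $\sigma_x(m)=\log(m_x/\lambda(m))$, and let $\mu_x$ be the measure on $\mathbb R$ with distribution function $t\mapsto W(\log(p_xo_x)+t)/o_x$.

For all $m'>0$ and $\lambda>0$,
$$\Phi(m')\le\lambda+\sum_x\max_w\big[p_xm'_xu(w)-\lambda w/o_x\big].$$
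Equality holds at $\lambda=\lambda(m')$, because the maximisers then satisfy the budget. In particular, the $w_x$ above are the optimal wealths for $m$. Subtract $\sum_xp_xm'_xu(w_x)$, and use $\sum_xw_x/o_x=1$ and $u'(W(s))=e^{-s}$. This gives
$$r(m'|m)=\min_{\lambda>0}\ \lambda\sum_x\int_{\sigma_x(m)}^{\sigma'_x}\big(e^{\sigma'_x-t}-1\big)\,\mu_x(dt),\qquad\sigma'_x=\log\frac{m'_x}{\lambda}.\tag{A3}$$
The integrals are oriented, and the minimum is attained at $\lambda(m')$.

**Doubling.** Tripling an interval of length at most one about its centre multiplies its $\mu_x$-mass by at most $1+2C$. Iterate this, and at unit scale pass through a bounded number of adjacent intervals. We obtain
$$\mu_x(J)\lesssim(|J|/|I|)^Q\mu_x(I)\tag{A4}$$
for intervals $I\subset J$ whose lengths are bounded in terms of $T$. All endpoints below are bounded in this way.

Let $I$ be the interval of integration in (A3). The modulus of the integrand is comparable to the distance from $\sigma'_x$. Applying (A4) to the half of $I$ farther from $\sigma'_x$ shows that the integral is $\asymp|I|\mu_x(I)$.

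Define
$$\phi_x(t)=\int_0^{|t|}\mu_x\big([0,\min\{s,1\}]\big)\,ds,\qquad F(f)=\sum_x\phi_x(f_x).$$
This $F$ has the stated general properties, and (A2) follows from Definition 2. By (A4), $\phi_x(t)\asymp|I|\mu_x(I)$ when $t$ is bounded and $I$ is the interval between $0$ and $t$.

**Part (a).** For $\lambda\in[1/T,T]$ we have $|\log(m_x/\lambda)|\asymp|m_x-\lambda|$. So the expression minimised in the formula (A3) for $r(m|\mathbf 1)$ is $\asymp F(m-\lambda\mathbf 1)$ on this range. Both $\lambda(m)$ and the minimiser defining $\bar F(m)$ lie in the range. This proves (a).

**Part (b).** Define $\kappa$ by $1+\kappa=\lambda(m+f)/\lambda(m)$. Monotonicity and homogeneity of $\lambda$ place $\kappa$ in the stated range. Let $I_x$ be the interval between $\sigma_x=\sigma_x(m)$ and $\sigma_x(m+f)$. Its length is
$$\ell_x=\Big|\log\frac{m_x+f_x}{(1+\kappa)m_x}\Big|\asymp|f_x-\kappa m_x| .$$

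If $\ell_x\le\theta|\sigma_x|$, convexity gives $\phi_x(\ell_x)\le\theta\phi_x(\sigma_x)$. Otherwise, $I_x$ and $[0,\ell_x]$ both lie in $[-|\sigma_x|-\ell_x,\,|\sigma_x|+\ell_x]$, which has length at most $4\ell_x/\theta$. Then (A4) gives $\phi_x(\ell_x)\lesssim\theta^{-Q}\ell_x\mu_x(I_x)$. Summing over $x$ and using (A3),
$$F(f-\kappa m)\lesssim\theta\,r(m|\mathbf 1)+\theta^{-Q}r(m+f|m).$$
Part (a) and (A1) complete the proof. ∎

We shall use two consequences. First, (A1) and part (a) give
$$E_{\mathbf 1}(f)\asymp\bar F(f)\qquad\text{for }|f|\le3/4.\tag{A5}$$
Second, $\bar F$ is even and convex, and it satisfies (A2). Hence $\bar F(\sum_ic_if_i)$ is at most a constant times $\sum_i\bar F(f_i)$, where the constant depends only on $C$ and $\sum_i|c_i|$.

## Appendix B: Proofs of main results

### 1. Proof of Result 1

Let $\Lambda$ have $n$ states, and fix an integer $k\ge1$. Since $u$ is abrupt, there are $s$ and $0<h\le1$, with $W(s)<\infty$, such that one increment in Definition 2 exceeds $(k+1)^k$ times the other. If $W$ takes the value $\infty$, we obtain this by choosing $W(s)<\infty=W(s+1)$.

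Put $\delta=e^h-1$. We construct constant odds and numbers $w_0\ge0$ and $\ell>0$ such that, for one choice of sign,
$$\Big|V(v)-u(w_0)\sum_xv_x-\ell\max_x(\pm v_x)\Big|\le\frac{3n\delta\ell}{k}\qquad\text{for all }v\in[1,1+\delta]^n.\tag{B1}$$

**The right increment is the larger.** Put $d_j=W(s+jh/k)-W(s-h)$. Then $d_k>(k+1)^kd_0$, so there is a least $j<k$ with $d_{j+1}>(k+1)d_j$, and this $d_j$ is finite. Rescale $u$ to move the point $s+jh/k$ to $0$. We can then choose a finite $\ell$ with
$$k\,[W(0)-W(-h)]<\ell<W(h/k)-W(0).$$

Put $w_0=W(0)$. By (4):

- $u'\le1$ above $w_0$, and $u'\ge1$ below $w_0$;
- $u'\ge1+\delta$ below $w_0-\ell/k$;
- $u'\ge e^{-h/k}$ below $w_0+\ell$.

In particular, $u(w_0)$ is finite even if $w_0=0$. Take all odds equal to $nw_0+\ell$, so that the wealths sum to this number. The first two items give
$$v_x\,[u(w)-u(w_0)]\le v_{\max}(w-w_0)+\delta\ell/k\qquad\text{for all }w>0 .$$
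Summing over $x$ gives the upper bound in (B1), with the plus sign. For the lower bound, assign wealth $w_0+\ell$ to an outcome with $v_x=v_{\max}$, and $w_0$ to the others. This adds at least $v_{\max}\ell e^{-h/k}\ge v_{\max}\ell-3\delta\ell/k$ to $u(w_0)\sum_xv_x$.

**The left increment is the larger.** The same argument with $d_j=W(s+h)-W(s-jh/k)$ gives, after rescaling,
$$k\,[W(h)-W(0)]<\ell<W(0)-W(-h/k).$$
Put $w_0=W(0)>\ell$. Again $u'\le1$ above $w_0$ and $u'\ge1$ below it. Now $u'\le1/(1+\delta)$ above $w_0+\ell/k$, and $u'\le e^{h/k}$ above $w_0-\ell$.

Take all odds equal to $nw_0-\ell$. We have
$$v_x\,[u(w)-u(w_0)]\le v_{\min}(w-w_0)+\delta\ell/k\qquad\text{for all }w>0 .$$
This gives the upper bound in (B1), with the minus sign. Removing $\ell$ from an outcome with $v_x=v_{\min}$ costs at most $v_{\min}\ell e^{h/k}\le v_{\min}\ell+3\delta\ell/k$. This gives the lower bound.

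**The game.** Let $\bar\omega=\sum_xp_x\omega_x$. According to the sign in (B1), put
$$\tau_x=\bar\omega+\delta p_x\omega_x\qquad\text{or}\qquad\tau_x=(1+\delta)\bar\omega-\delta p_x\omega_x .$$
After a common normalisation, these vectors form an ensemble. Together with the odds above, it defines $\mathcal G$.

For every effect $m$, the vector $(\langle m,\tau_x\rangle)_x$ lies in $\langle m,\bar\omega\rangle[1,1+\delta]^n$. Moreover, $\max_x(\pm\langle m,\tau_x\rangle)$ equals $\delta\max_xp_x\langle m,\omega_x\rangle$ plus a linear function of $m$. Apply (B1) by homogeneity and sum over the effects of $\mathsf M$. The linear terms sum to a constant. Dividing by $\delta\ell$ proves the first claim, with error $3n/k$.

**Free sets.** We use the separation argument of [4]. If $\mathsf N\notin\mathcal F$, there are vectors $\tau_b$ with
$$\sum_b\langle n_b,\tau_b\rangle>\max_{\mathsf M}\sum_b\langle m_b,\tau_b\rangle,$$
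where $\mathsf M$ runs over the free measurements with the outcome set of $\mathsf N$. Adding one large multiple of an interior state to every $\tau_b$ shifts both sides equally. After normalisation, the $\tau_b$ therefore form an ensemble $\Lambda$.

Since $\mathcal F$ is closed under postprocessing, $p_{\rm succ}(\mathsf N,\Lambda)>\sup_{\mathsf M\in\mathcal F}p_{\rm succ}(\mathsf M,\Lambda)$. The uniform approximation transfers this gap to a game. Completeness is the case in which $\mathcal F$ consists of the postprocessings of one measurement. ∎

### 2. Proof of Result 2

Here the constants may also depend on $\mathsf M$ and $\mathsf N$. Let $\mathsf M$ have $k$ outcomes. Its postprocessing with effects $\frac12(m_a+\mathbf 1/k)$ is strictly positive. By (A1) and Proposition 2(a), the gain of $\mathsf M$ is therefore $\gtrsim\sum_a\bar F(m_a)$.

The effects of $\mathsf N$ are bounded away from zero on the compact set $\Omega$. So the gain of $\mathsf N$ is $\lesssim\sum_b\bar F(n_b)$. Each $n_b$ is a fixed linear combination of the $m_a$, so this is $\lesssim\sum_a\bar F(m_a)$.

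Finally, the gain of $\mathsf N_\varepsilon$ is $\varepsilon$ times that of $\mathsf N$. None of the constants depends on the game, so one small $\varepsilon$ suffices. ∎

### 3. Proof of Result 3

Fix $\rho\in[1/2,1)$. Choose finitely many unit vectors $\vec m_i$ whose convex hull contains the ball of radius $\rho$. For each unit vector $\vec v$, write $\rho\vec v$ as a convex combination of the $\vec m_i$, measurably in $\vec v$. Let $\lambda_i$ be the spherical average of the $i$th coefficient. Then $\mathsf M=\{\lambda_i(I+\vec m_i\cdot\vec\sigma)\}$ is a measurement.

Fix a game and a direction $\vec n$. Put $z=\vec n\cdot\vec\sigma$ and $e(t)=E_{\mathbf 1}(tz)$, which is convex and nondecreasing on $[0,1]$. The gain of $\mathsf S_{\eta,\vec n}$ is $\frac12e(\eta)$.

Apply Jensen's inequality first to the convex combinations above, and then to the circles on which $\vec v\cdot\vec n$ is constant. Since $\vec v\cdot\vec n$ is uniform on $[-1,1]$, the gain of $\mathsf M$ is at least $\frac12\int_0^1e(\rho t)\,dt$.

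Put $m=\mathbf 1+\rho z/2$ and $f=\rho z/4$. Second differences of a convex function increase with the step, so
$$\int_0^1e(\rho t)\,dt-e(\tfrac\rho2)=\int_0^{1/2}\big[e(\tfrac\rho2+\rho t)+e(\tfrac\rho2-\rho t)-2e(\tfrac\rho2)\big]dt\ \ge\ \tfrac14E_m(f).$$

In Proposition 2(b) we have $\kappa\le1/6$. Thus $f-\kappa m$ is a constant plus $z$ times a coefficient of at least $1/12$. It follows that
$$\bar F(z)\lesssim\theta\bar F(z)+\theta^{-Q}E_m(f).$$
A small fixed $\theta$ gives $E_m(f)\gtrsim\bar F(z)$, uniformly in $\rho$.

On the other hand, for $1/2<\eta\le5/8$, convexity and (A5) give
$$e(\eta)-e(\rho/2)\le8(\eta-\rho/2)\,e(3/4)\lesssim(\eta-\rho/2)\bar F(z).$$
Taking $\rho$ close to $1$ and $\eta$ close to $1/2$ proves the first claim.

For $u=\log$, take the six effects $(I\pm\sigma_i)/6$. At a Bloch vector $\vec r$ and in a direction $\vec y$, condition (3) reads
$$\frac13\sum_i\frac{y_i^2}{1-r_i^2}\ \ge\ \frac{\eta^2(\vec n\cdot\vec y)^2}{1-\eta^2(\vec n\cdot\vec r)^2}.$$
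For $\eta^2\le1/3$, this follows from the two Cauchy–Schwarz inequalities
$$(\vec n\cdot\vec y)^2\le\Big(1-\sum_in_i^2r_i^2\Big)\sum_i\frac{y_i^2}{1-r_i^2},\qquad\sum_in_i^2r_i^2\ge\tfrac13(\vec n\cdot\vec r)^2 .$$

Conversely, write the effects of any qubit measurement as $\lambda_a(I+\vec m_a\cdot\vec\sigma)$, with $\sum_a\lambda_a=1$ and $|\vec m_a|\le1$. At $\vec r=0$ and $\vec y=\vec n$, condition (3) gives $\sum_a\lambda_a(\vec m_a\cdot\vec n)^2\ge\eta^2$. Summing over three orthogonal directions gives $3\eta^2\le1$. ∎

### 4. Proof of Result 4

Part (i) follows from Result 1, because $\mathsf M\succeq\mathsf N$ is a linear feasibility problem. For part (ii) we use two published facts.

- It is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ [21].
- If an integer polynomial of degree at most four is positive on $[0,1]^n$, its minimum there is at least $2^{-2^{k}}$, where $k$ is bounded by a fixed polynomial in $n$ and the bit length of the coefficients. This is a special case of the main bound of [22].

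We also use repeated squaring, a standard device in this area [20]. All hidden constants below depend only on $C$.

**Step 1: the polynomial system.** Take a system as in [21], with $n$ variables. For each variable $x$, add variables $x',x''$ and the equations $x-x'=1/2$ and $x+x''=2$. The range restriction then becomes non-negativity. Multiply all variables by $\beta=1/(50n)$, and call the result the *core system*.

Append variables $t_0,\dots,t_J$ and the equations
$$t_0=\beta,\qquad t_j\cdot t_j=t_{j+1}.$$
The polynomially bounded number $J$ is chosen in Step 5. Denote the list of all variables by $\xi=(\xi_i)$. Every equation has the form
$$\xi_i\,L(\xi)=L'(\xi),\tag{B2}$$
where $L$ and $L'$ are affine, each with at most three terms and coefficients of modulus at most one. For a linear equation, take $L=0$ and any $i$.

The system has a non-negative solution exactly when the original instance is solvable. Every such solution has $\sum_i\xi_i\le1/6$ and $t_J>0$.

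**Step 2: the measurements.** Take a classical system with two labels for each variable, and two further labels. Let $A_i$ and $B_i$ be the probabilities of the two labels of $\xi_i$, regarded as functionals on states. Let $g$ be $\mathbf 1$ plus the probability of one of the further labels, so that $1\le g\le2$. We write $A_{(j)}$ and $B_{(j)}$ for the functionals belonging to $t_j$.

For an affine form $L$, let $L[A,\mathbf 1]$ be obtained by replacing each $\xi_i$ by $A_i$ and the constant $1$ by $\mathbf 1$. Define $L[B,g]$ in the same way. Let $\mathcal P$ be the following list of pairs $(m,f)$:

- for each variable, the pairs $(\mathbf 1,A_i)$, $(g,B_i)$ and $(\mathbf 1+g,\ A_i+B_i)$;
- for each equation (B2), the pair $(\mathbf 1+B_i,\ L[A,\mathbf 1]+L'[B,g])$.

All pairs satisfy $1\le m\le3$ and $|f|\le10$.

Let $K$ be a positive integer, chosen in Step 5, and put $\varepsilon=1/(7K|\mathcal P|+3)$.

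- $\mathsf M$ has the effects $\varepsilon K(m\pm f/20)$ for each pair in $\mathcal P$, and the effect $2\varepsilon\mathbf 1$.
- $\mathsf N$ has the effect $2\varepsilon Km$ for each pair in $\mathcal P$, and the effects $\varepsilon(\mathbf 1\pm B_{(J)}/20)$.

The two lists have the same sum, which is strictly below $\mathbf 1$. Complete both with the same remaining effect. All entries are positive rationals. In every game,
$$U(\mathsf M,\mathcal G)-U(\mathsf N,\mathcal G)=\varepsilon\big[K\Pi-E_{\mathbf 1}(B_{(J)}/20)\big],\qquad\Pi=\sum_{(m,f)\in\mathcal P}E_m(f/20).\tag{B3}$$

**Step 3: a solution lets $\mathsf N$ win.** Let $\xi$ be a non-negative solution. Consider the two states with $g=1$ and $g=3/2$, and with $A_i=\xi_i$ and $B_i=\xi_ig$ on both. They exist because $\frac12+\frac52\sum_i\xi_i\le1$. Give them equal probabilities and odds $(2,2)$.

On these states, $f$ is a scalar multiple of $m$ for every pair in $\mathcal P$. By homogeneity, $\Pi=0$. But $B_{(J)}=t_Jg$ is not constant, so $E_{\mathbf 1}(B_{(J)}/20)>0$ by (A5). Hence $\mathsf M\not\succeq_u\mathsf N$.

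**Step 4: a small $\Pi$ gives an approximate solution.** Now suppose that there is no solution, and fix any game. By (A5) and (B3), it suffices to prove
$$\bar F(B_{(J)})\lesssim\Pi.\tag{B4}$$

Apply Proposition 2(b) to $f/20$ and use (A2). For each pair in $\mathcal P$ we obtain a number $\kappa$, between the extreme values of $f/m$, such that
$$F(f-\kappa m)\lesssim\theta\bar F(m)+\theta^{-Q}\Pi\qquad\text{for all }0<\theta\le1.\tag{B5}$$

Put $\Gamma=\bar F(g)$. The pair $(g,B_i)$ with $\theta=1$ gives
$$\bar F(B_i)\lesssim\Gamma+\Pi.\tag{B6}$$
Let $\delta_0>0$ be a sufficiently small constant. If $\Pi\ge\delta_0\Gamma$, then (B6) proves (B4). Otherwise $\Gamma>0$, and we take any $\delta\in(0,\delta_0)$ with $\Pi\le\delta\Gamma$.

By (B6), $\bar F(m)\lesssim\Gamma$ for every pair. With $\theta=\delta^{1/(Q+1)}$, (B5) becomes
$$F(f-\kappa m)\lesssim\delta^{1/(Q+1)}\Gamma .$$
Introduce the norm $\|d\|=\inf\{t>0:F(d/t)\le\Gamma\}$, and put $Q'=\log_2(2+2C)$. By (A2), $\|d\|\le2(F(d)/\Gamma)^{1/Q'}$ whenever $F(d)\le\Gamma$. Therefore
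$$\|f-\kappa m\|\lesssim\delta^\gamma,\qquad\gamma=\frac1{(Q+1)Q'}.\tag{B7}$$

The functionals $\mathbf 1$ and $g$ are uniformly independent in this norm:
$$\max\{|c_0|,|c_1|\}\le4\,\|c_0\mathbf 1+c_1g\|.\tag{B8}$$
To see this, note that $\min_c\|g-c\mathbf 1\|=1$, attained at some $c_*\in[1,2]$. So $|c_1|\le\|c_0\mathbf 1+c_1g\|$. Also $|g-c_*\mathbf 1|\le\mathbf 1$, which gives $\|\mathbf 1\|\ge1$. The triangle inequality then gives $|c_0+c_1c_*|\le\|c_0\mathbf 1+c_1g\|+|c_1|$, and (B8) follows.

Write $\approx$ for equality of numbers up to $O(\delta^\gamma)$. Let $\xi_i\in[0,1]$, $\xi_i'$ and $\xi_i''$ be the numbers $\kappa$ of the three pairs belonging to the $i$th variable. By (B7),
$$\|(\xi_i-\xi_i'')\mathbf 1+(\xi_i'-\xi_i'')g\|\lesssim\delta^\gamma .$$
So $\xi_i\approx\xi_i'$ by (B8).

For the pair belonging to an equation (B2), we have $|\kappa|\le10$, and (B7) gives
$$\big\|(L(\xi)-\kappa)\mathbf 1+(L'(\xi')-\kappa\xi_i')g\big\|\lesssim\delta^\gamma .$$
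Using (B8) again,
$$\kappa\approx L(\xi),\qquad\xi_iL(\xi)\approx L'(\xi).\tag{B9}$$

Thus $\xi$ solves every equation up to $O(\delta^\gamma)$. The core system has no solution in the unit cube. Apply [22] to the sum of its squared residuals, with denominators cleared. We obtain
$$\delta\ge2^{-2^k},\tag{B10}$$
where $k$ is a polynomially bounded integer determined by $C$ and the size of the core system. In particular, $\Pi>0$, and from now on we take $\delta=\Pi/\Gamma$.

**Step 5: the squaring chain.** Let $t_j$ now denote the corresponding coordinates of the approximate solution $\xi$. Let $\zeta\lesssim\delta^\gamma$ bound the errors in (B9). We may assume $\zeta\le1/100$ by the choice of $\delta_0$. Induction gives
$$t_j\le4^{-2^j}+3\zeta .$$
By (B10), $t_j\lesssim\delta^\gamma$ for all $j\ge k$.

The equation $t_j\cdot t_j=t_{j+1}$ has the pair $m=\mathbf 1+B_{(j)}$, $f=A_{(j)}+B_{(j+1)}$. For $j\ge k$, (B9) shows that its coefficient satisfies $|\kappa|\lesssim\delta^\gamma$, and we may assume $|\kappa|\le1$. Up to a multiple of $\mathbf 1$,
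$$B_{(j+1)}=(f-\kappa m)+\kappa B_{(j)}-A_{(j)} .$$
The pair $(\mathbf 1,A_{(j)})$ gives $\bar F(A_{(j)})\lesssim\Pi$ by (B5). Convexity and (B5) therefore yield
$$\bar F(B_{(j+1)})\lesssim(\theta+\delta^\gamma)\,\bar F(B_{(j)})+\theta^{-Q}\Pi\qquad\text{for all }0<\theta\le1 .$$

Put $y_j=\max\{1,\bar F(B_{(j)})/\Pi\}$. By (B6), $y_j\lesssim1/\delta$, so $\delta^\gamma\lesssim y_j^{-\gamma}$. Choose $\theta=y_j^{-1/(Q+1)}$. Since $\gamma\le1/(Q+1)$, we obtain
$$y_{j+1}\le C_1\,y_j^{1-\gamma}\qquad(k\le j<J)$$
for a constant $C_1\ge1$.

By (B10), $\log y_k\le2^k+O(1)$. With $J=k+\lceil k/\gamma\rceil$,
$$\log y_J\le\gamma^{-1}\log C_1+e^{-k}\log y_k=O(1).$$
This proves (B4).

So there is an integer $K$, depending only on $C$, that makes (B3) non-negative in every game. Hence $\mathsf M\succeq_u\mathsf N$ exactly when the original system has no solution. The construction takes polynomial time, which proves (ii).

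**Step 6: an inverse-polynomial margin.** It is NP-complete to decide whether equations $x_i+x_j+x_l=1$ have a solution in $\{0,1\}^n$ [23]. Encode such an instance by
$$\xi_i\cdot\xi_i=\beta\xi_i,\qquad\xi_i+\xi_j+\xi_l=\beta .$$
Use the construction of Step 2, without the squaring chain and with $g$ in place of $B_{(J)}$.

Suppose that there is no solution. If all residuals at some point were below $\beta^2/20$, each $\xi_i$ would be within $\beta/10$ of $0$ or $\beta$, and rounding would give a solution. So some residual is always at least $\beta^2/20$. Step 4 then gives $\Gamma\lesssim\beta^{-2/\gamma}\Pi$. A polynomially bounded $K$ therefore ensures $\mathsf M\succeq_u\mathsf N$.

If there is a solution, the game of Step 3 gives
$$U(\mathsf N,\mathcal G)-U(\mathsf M,\mathcal G)=\varepsilon E_{\mathbf 1}(g/20).$$
In that game $g=(1,3/2)$, so $E_{\mathbf 1}(g/20)$ is a positive number depending only on $u$. Since $\varepsilon$ is at least an inverse polynomial, this proves (iii). ∎
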